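\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\mc{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{The Exact Dephasing Threshold for Fault-tolerant Quantum Computation with Stabilizer Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much noise can a quantum computer tolerate when its gates act on at most $g\ge2$ qubits? We study this question for perfect gates followed by independent dephasing with probability $p$, allowing unrestricted wiring and noiseless classical control. We show that universal computation with constant space overhead is possible for every $p<\frac{g-1}{2g-1}$. For every larger $p$, each adaptive stabilizer circuit loses its quantum information in time logarithmic in its width. Thus $\frac{g-1}{2g-1}$, which is $1/3$ for two-qubit gates, is the exact threshold for schemes with stabilizer error correction. For arbitrary gates we place the threshold between this value and $\frac{2g-2}{4g-3}$, which determines its distance from $1/2$ within a factor of two. Non-adaptive stabilizer memories already fail above $\frac12-\frac{1}{2\sqrt{2g-1}}$, so discarding ancillas provably raises the threshold. Our scheme postselects an ordered Ising model. The matching converse extends Fisher's self-avoiding walk bound from Ising models to all stabilizer networks.
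\end{abstract}

\section{Introduction}
\label{sec:intro}

The threshold theorem \cite{AB,Kitaev} says that noisy quantum gates can carry out arbitrarily long computations once their noise is below a constant. Later work showed that a constant space overhead suffices for computations of polynomial length \cite{Gottesman,FGL}.

These results establish that a threshold exists, but they do not locate it. When undetected noise follows every gate, the noise rates known to be tolerable are far below those known to be fatal. For classical formulas with gates of odd size, in contrast, the threshold is an explicit function of the gate size \cite{HW,ES03}. Can a quantum threshold be determined in the same way?

In this paper, we do so for dephasing noise and schemes that correct errors with stabilizer gates. We also determine the threshold for unrestricted gates up to a factor of two in its distance from $1/2$.

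\subsection{Related Work}

Upper bounds on the depolarizing threshold that depend on the gate size $g$ were given by Razborov \cite{Razborov} and by Kempe et al.\ \cite{KRUW}, in models without noiseless classical control. Aharonov \cite{Aharonov} used percolation to simulate very noisy circuits classically. If all stabilizer operations are perfect, the tolerable noise on one further gate is known exactly in several cases \cite{VHP,Buhrman,Reichardt09}.

Fawzi, M\"uller-Hermes and Shayeghi \cite{FMS} allowed free classical control and ruled out fault-tolerance for any noise $\mc N$ with zero quantum capacity. For inputs that enter the circuit unencoded, Uthirakalyani, Nayak and Chatterjee \cite{UNC} replaced the capacity by the coherent information $I_c(\mc N^{\otimes g})/g$. They proposed tightening this gate size dependent bound and finding schemes that meet it, and their paper is our starting point. For dephasing, both quantities equal $1-h_2(p)$, where $h_2$ is the binary entropy. Neither criterion excludes any $p<1/2$.

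On the constructive side, Knill \cite{Knill03,Knill05} showed the value of discarding suspect ancillas and teleporting data into the good ones. For detected erasures this reaches the no-cloning limit $1/2$ when Bell measurements are perfect \cite{Knill03}. For biased noise, thresholds based on repetition codes were proved in \cite{Reichardt06,AP}, and simulations of a tailored surface code give about $6.3\%$ for pure dephasing \cite{TBFB}. These works use different gate and measurement models, so their numbers are not directly comparable with ours. We are not aware of an earlier exact threshold for undetected noise that follows every gate of a bounded size.

\subsection{Our Contribution}

Our results on the dephasing threshold, in the model of Sec.~\ref{sec:model}, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Circuits used for storage & Threshold & $g=2$\\
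\hline
Non-adaptive stabilizer & at most $\frac12-\frac1{2\sqrt{2g-1}}$ & at most $0.212$\\
Adaptive stabilizer & exactly $\frac{g-1}{2g-1}$ & exactly $1/3$\\
Adaptive, arbitrary gates & in $\big[\frac{g-1}{2g-1},\frac{2g-2}{4g-3}\big]$ & in $[1/3,\,2/5]$\\
\hline
\end{tabular}
\end{center}

The main result is the middle row. Below that threshold we obtain universal computation with constant space overhead, using single-qubit rotations as the only non-stabilizer gates.

The threshold is the point where $(2g-1)(1-2p)=1$. A wire retains a fraction $1-2p$ of its coherence, and a path entering a gate can leave by $2g-1$ other wires. These include wires that point backward in time, which can be used through teleportation.

Our scheme prepares cat states by postselecting parity checks on a random layered graph. The errors on the cat then follow a ferromagnetic Ising model, which is ordered all the way to the threshold. Connections between noisy cat states, postselection and Ising models appear in \cite{Zhu,EWB}. The new points here are a graph that attains the branching number $2g-1$, and a way to compute universally with an arbitrarily weak magnetization.

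The difficulty in the converse is that postselection biases the noise, so ordinary percolation does not apply. We show that whenever a stabilizer network transmits a qubit, errors along its paths go undetected with probabilities that sum to at least one. This exactly cancels the bias. The result extends Fisher's bound on Ising correlations \cite{Fisher}. Its proof uses the Bell-basis expansion of two copies of a stabilizer state \cite{Montanaro} and the parity constraint behind Rains' shadow enumerators \cite{Rains}.

\subsection{Organization}

Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:result} states the results and discusses their scope. Sec.~\ref{sec:proof} derives the main result from two intermediate theorems, which are proved in Appendices~\ref{app:path}--\ref{app:graph}. Sec.~\ref{sec:conclusion} lists open problems. The remaining proofs are in Appendices~\ref{app:pauli}--\ref{app:fixed}.

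\section{Quantum Computation Model}
\label{sec:model}

As in \cite{UNC}, a noisy gate is a perfect operation followed by independent noise on its output qubits, and fresh ancillas and classical computation are free.

A \emph{gate of size $g$} is a quantum instrument with at most $g$ input qubits, at most $g$ output qubits and finitely many classical outcomes. We assume that each outcome has a single Kraus operator. This loses no generality, since outcomes can be refined and the extra information ignored. Throughout, $g\ge2$ is fixed.

A circuit of \emph{depth} $D$ has $D$ layers, chosen by a noiseless classical \emph{controller}. The controller knows the outcomes of all earlier layers and may toss coins. In each layer it assigns every qubit to exactly one gate, with idle qubits going to identity gates, and it may add gates that have no inputs. Gates in the same layer do not see each other's outcomes. The \emph{width} $N$ is an upper bound on the number of qubits present before or after any layer. The list of all outcomes and coins is the \emph{transcript}.

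Every output qubit of every gate passes through the dephasing channel
\[
\mc N_p(\rho)=(1-p)\rho+pZ\rho Z,\qquad 0<p<\tfrac12 .
\]
We write $\lambda=1-2p$.

A \emph{stabilizer gate} is one whose Kraus operators, viewed as vectors on the input and output qubits, are proportional to stabilizer states. Clifford unitaries, Pauli measurements and preparations of stabilizer states are examples. A \emph{stabilizer circuit} uses only such gates. Its controller is unrestricted.

\subsection{Criteria for fault-tolerance}

For computation, inputs and outputs are classical. The noisy circuit must reproduce the output distribution of the ideal circuit to within $\epsilon$ in total variation distance.

For the converses, we ask only that one encoded qubit be stored, following \cite{FMS}. A \emph{memory} consists of three parts:
\begin{itemize}
\item an arbitrary noiseless encoder, which maps one qubit to at most $N$ qubits and may add a classical message to the transcript;
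\item a noisy circuit of width $N$ and depth $D\ge2$;
\item an arbitrary noiseless decoder, which receives the final qubits and the transcript.
\end{itemize}
Let $F$ be the fidelity with which the memory preserves a Bell pair shared with a reference qubit. A memory that transmits no entanglement has $F\le1/2$. In a \emph{stabilizer memory}, only the noisy circuit is required to be a stabilizer circuit.

The \emph{threshold} of a class of memories is the supremum of the $p$ for which, for every $\epsilon>0$ and all large $D$, the class contains a memory with depth $D$, width polynomial in $D$, and $F\ge1-\epsilon$.

Our converses are stated in terms of
\begin{equation}
B(u)=N\,\frac{\big((2g-1)u\big)^{D-1}}{1-(2g-1)u},\qquad 0\le u<\frac1{2g-1}.
\end{equation}
For fixed $u$, this is small once $D$ exceeds a constant multiple of $\log N$.

\section{Threshold for Dephasing Noise}
\label{sec:result}

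Let $p_g=\frac{g-1}{2g-1}$, so that $p<p_g$ is equivalent to $(2g-1)\lambda>1$. The following proposition is our main result.

\begin{proposition}
\label{prop:main}
(i) Suppose $p<p_g$. There is a constant $C=C(g,p)$ such that the following holds for every $\epsilon>0$, every polynomial $f$ and all large $d$. Each ideal circuit on $d$ qubits with $f(d)$ locations is simulated to accuracy $\epsilon$ by a noisy circuit of width $Cd$ and depth $O(f(d))$, made of stabilizer gates and single-qubit rotations. Moreover, for every $D$ there is a stabilizer memory with depth $D$, width $\operatorname{polylog}(D/\epsilon)$ and $F\ge1-\epsilon$.

(ii) Suppose $p>p_g$. Then every stabilizer memory has $F\le\frac12+B(\lambda)$.
\end{proposition}

\begin{proof}
See Sec.~\ref{sec:proof}.
\end{proof}

\subsection{Exact threshold for stabilizer error correction}

Part (ii) says that above $p_g$ the width must grow exponentially with the storage time. Together with part (i), this gives the following.

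\begin{corollary}
\label{cor:exact}
The threshold of stabilizer memories with gate size $g$ is exactly $\frac{g-1}{2g-1}$.
\end{corollary}

In particular, $p_g$ limits every fault-tolerance scheme of polynomial overhead that protects idle logical qubits with stabilizer gates, however it performs its logical gates. This covers the usual concatenated, topological and LDPC schemes, with any decoder and any amount of ancilla verification.

The result does not require the noise to be exactly dephasing.

\begin{corollary}
\label{cor:pauli}
Proposition~\ref{prop:main}(ii) holds for every Pauli channel with total error probability $p\in(p_g,1/2)$. For every $p<p_g$ there is $\alpha_0>0$ such that Proposition~\ref{prop:main}(i) holds for the noise $(1-\alpha)\mc N_p+\alpha\mc P$, for all $\alpha\le\alpha_0$ and all Pauli channels $\mc P$.
\end{corollary}

This follows from the proof of Proposition~\ref{prop:main}, as explained in Appendix~\ref{app:pauli}.

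\subsection{Upper bound for arbitrary gates}

Next, we drop the stabilizer assumption. Let $\eta=\frac{2\lambda}{1+\lambda}$.

\begin{proposition}
\label{prop:general}
Suppose $p>\frac{2g-2}{4g-3}$, or equivalently $(2g-1)\eta<1$. Then every memory has $F\le\frac12+B(\eta)$.

For the same $p$, consider circuits with no quantum input, a polynomial-time controller, and gates from a fixed finite set with efficiently computable entries. Their transcripts can be sampled classically to accuracy $\epsilon$ in time $\operatorname{poly}(N,D,1/\epsilon)$.
\end{proposition}

The proof is in Appendix~\ref{app:general}. Hence the threshold $p_g^*$ for arbitrary gates satisfies
\[
\frac1{8g-6}\;\le\;\frac12-p_g^*\;\le\;\frac1{4g-2}.
\]

\subsection{Upper bound for non-adaptive circuits}

Call a stabilizer memory \emph{non-adaptive} if its encoder, gates and wiring are fixed in advance, the encoder and gates are composed of Clifford unitaries, stabilizer state preparations and Pauli measurements, and outcomes are used only for Pauli corrections and by the decoder. Repeated syndrome measurement of a surface code is an example.

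\begin{proposition}
\label{prop:fixed}
Suppose $(2g-1)\lambda^2<1$. Then every non-adaptive stabilizer memory with $B(\lambda^2)\le0.03$ has $F\le0.82$. Hence the threshold of these memories is at most $\frac12-\frac1{2\sqrt{2g-1}}$, which is strictly less than $p_g$.
\end{proposition}

The proof, in Appendix~\ref{app:fixed}, is a short application of a channel comparison from \cite{PW}. The bound has the square-root form of the classical bound of Evans and Schulman \cite{ES99}. The memory in Proposition~\ref{prop:main}(i) adapts only by choosing which ancillas to keep and by applying Pauli corrections. Discarding ancillas therefore raises the stabilizer threshold for every $g$, and it changes how the threshold scales with $g$.

\subsection{Discussions}

Dephasing is degradable, so the bounds of \cite{UNC} and \cite{FMS} coincide for it and do not depend on $g$. Our results show that its threshold does depend on $g$. The cause is the limited branching of the circuit, which the coherent information of the noise does not detect.

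The numerical values depend on the model. In particular, a two-qubit parity measurement counts as one gate, its outcome is noiseless, and any two qubits may interact. The constant $C(g,p)$ is enormous, because almost all ancillas are discarded. The scheme shows what is possible in principle and is not a practical proposal.

\section{Proof of Proposition~\ref{prop:main}}
\label{sec:proof}

\subsection{The converse}

We first state an inequality for tensor networks. A \emph{stabilizer network} is a finite multigraph without self-loops, together with some dangling input and output legs. Each vertex $v$ carries a nonzero multiple $\phi_v$ of a stabilizer state, with one qubit for each edge or leg at $v$. Contracting the edges gives an operator $A$ from the input legs to the output legs. If $z$ assigns Pauli operators to some edges, $A^z$ denotes the contraction with these operators inserted.

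\begin{theorem}
\label{thm:path}
Fix a distribution on single-qubit Pauli operators that gives the identity probability at least $1/2$. For a path $\gamma$, write $z\sim\gamma$ for independent draws from this distribution on the edges of $\gamma$. If the operator $A$ of a stabilizer network has rank at least $2$, then
\begin{equation}
A^\dagger A\;\le\;\sum_\gamma\ \E_{z\sim\gamma}\,(A^z)^\dagger A^z .
\end{equation}
The sum is over self-avoiding paths from a vertex with an input leg to a vertex with an output leg.
\end{theorem}

This theorem is proved in Appendix~\ref{app:path}.

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
Let $\Delta$ denote complete dephasing, so that $\mc N_p=\lambda\,\mathrm{id}+(1-\lambda)\Delta$. We may therefore imagine that each wire is independently \emph{open} with probability $\lambda$ and \emph{closed} otherwise. An open wire is noiseless. A closed wire is measured by the environment in the computational basis. The controller is told neither which wires are closed nor the results. The noise after layer $D$ is absorbed into the decoder.

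Fix a transcript $\tau$. It determines a multigraph whose vertices are the gates and whose edge set $E$ consists of the wires between consecutive layers. It also determines one Kraus operator at each vertex. The input legs are attached to layer $1$ and the output legs to layer $D$.

A \emph{crossing} is a self-avoiding path from layer $1$ to layer $D$. It may use wires in either direction, and it has at least $D-1$ edges. There are at most $N$ choices for its first edge and at most $2g-1$ for each later edge. Hence
\begin{equation}
\sum_{\text{crossings }\gamma}u^{|\gamma|}\le B(u).
\label{eq:count}
\end{equation}

Let $\omega\subseteq E$ be the set of open wires, and let $x$ list the results on the closed wires. Let $A_{\omega,x}$ be the contraction of the network with $\ket{x_e}\bra{x_e}$ on each closed wire $e$. Let $\rho$ be the joint state of the reference and the encoder's output, multiplied by the probability of the encoder's message and the controller's coins in $\tau$. Then
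\begin{equation}
\Pr(\tau,\omega,x)=\lambda^{|\omega|}(1-\lambda)^{|E\setminus\omega|}\,\Tr\big[A_{\omega,x}\,\rho\,A_{\omega,x}^\dagger\big].
\label{eq:joint}
\end{equation}
If $A_{\omega,x}$ has rank one, the output is in a product state with the reference, and every decoder has fidelity at most $1/2$. Therefore
\begin{equation}
F\le\tfrac12+\Pr(\rank A_{\omega,x}\ge2).
\label{eq:rank}
\end{equation}
So far, the gates could have been arbitrary.

Now suppose that they are stabilizer gates and that $\rank A_{\omega,x}\ge2$. Absorb the basis vectors on each closed wire into its two endpoints. The result is a stabilizer network with edge set $\omega$. Applying Theorem~\ref{thm:path} with the error distribution of $\mc N_p$ gives
\[
\Pr(\tau,\ \rank\ge2)\le\sum_{\text{crossings }\gamma}\lambda^{|\gamma|}
\Bigg(\sum_{\omega\supseteq\gamma}\sum_x\lambda^{|\omega\setminus\gamma|}(1-\lambda)^{|E\setminus\omega|}\,
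\E_{z\sim\gamma}\Tr\big[A^z_{\omega,x}\,\rho\,(A^{z}_{\omega,x})^\dagger\big]\Bigg).
\]
Inside the brackets, the average over $z$ applies $\mc N_p$ to every wire of $\gamma$. The sums over $\omega$ and $x$ apply $\mc N_p$ to every other wire. So the bracket equals $\Pr(\tau)$ exactly. By \eqref{eq:count}, $\Pr(\rank\ge2\mid\tau)\le B(\lambda)$ for every possible transcript, and \eqref{eq:rank} completes the proof.
\end{proof}

\subsection{The scheme}
\label{sec:scheme}

Conjugate every gate by Hadamard gates on all its inputs and outputs. This preserves stabilizer gates and turns the noise into a bit flip with probability $p$. We work in this picture here and in Appendix~\ref{app:cat}.

For $s\in\{\pm1\}^K$, let $X^s$ flip the qubits with $s_j=-1$, and let $\bar s=\frac1K\sum_js_j$. Let $V$ be the encoding of the repetition code, $V\ket a=\ket a^{\otimes K}$. A \emph{block} holds the logical state $\psi$ with \emph{error} $s$ if its state is $X^sV\ket\psi$. One round of noise multiplies $s$ entrywise by independent signs of mean $\lambda$. A \emph{cat} is a block holding $\ket+$. For a cat, the errors $s$ and $-s$ give the same state.

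\begin{theorem}
\label{thm:cat}
Suppose $(2g-1)\lambda>1$. There is $m_0>0$ such that, for every $\delta>0$, there exist $K\ge1/\delta$, $m\in[m_0,1]$ and a noisy stabilizer circuit with no input whose output is a random block $X^sV\ket\psi$ with the following properties. The law of $s$ is invariant under permutations. With probability at least $1-\delta$, we have $\ket\psi=\ket+$ and $|\bar s-m|\le\delta$.
\end{theorem}

We call this circuit a \emph{factory}. The theorem is proved in Appendix~\ref{app:cat}. The essential point is that $m_0$ does not depend on $\delta$.

We also use the constant overhead theorem of \cite{Gottesman,FGL}. Faults are \emph{local stochastic} with rate $q$ if every set $S$ of locations is entirely faulty with probability at most $q^{|S|}$. A faulty location may act arbitrarily. By \cite[Theorem 1]{FGL}, there is $q_0>0$ such that, at rates below $q_0$, the ideal circuits in Proposition~\ref{prop:main}(i) are simulated to accuracy $\epsilon$ with $2d$ qubits and depth $O(f(d))$, given noiseless classical computation. That scheme stores its data by repeatedly measuring the syndrome of a CSS code. At block length $n$, each round fails with probability $e^{-\Omega(\sqrt n)}$ \cite[Theorem 2]{FGL}. We call its circuit the \emph{outer circuit}.

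\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
We replace each qubit of the outer circuit by a block, and each operation by a gadget of constant size. It suffices to make the logical faults local stochastic with an arbitrarily small rate.

\emph{Gadgets.} A gadget has three layers. The first performs one of the following operations on blocks with errors $s$ and $s'$.
\begin{itemize}
\item Logical $X$ is $X^{\otimes K}$, and logical $Z$ is $Z$ on one qubit. Logical $\ket0$ is prepared as $\ket0^{\otimes K}$.
\item Bitwise CNOT performs a logical CNOT and maps the errors $(s,s')$ to $(s,ss')$.
\item Measuring every qubit in the $X$ basis and multiplying the results measures logical $X$, whatever $s$ is. Measuring in the $Z$ basis and taking the majority measures logical $Z$ if $\bar s>0$.
\item To perform $R_\theta=e^{-i\theta Z}$ with $|\theta|\le\pi$, apply $R_{\theta/(K\lambda^2m)}$ to every qubit. Since $\sum_jZ_j\,X^sV=K\bar s\,X^sVZ$, this leaves $s$ unchanged and performs the logical rotation by the angle $\theta\bar s/(\lambda^2m)$.
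\end{itemize}
The second layer teleports each remaining block into a fresh cat, as in \cite{ZLC}. Let the block hold $\psi$ with error $s$, and let the cat have error $t$. For each $j$, a single gate applies CNOT from qubit $j$ of the cat to qubit $j$ of the block, and then measures $Z$ on the latter. The results form the vector $(-1)^rst$ for a uniformly random bit $r$. The former cat now holds $X^r\ket\psi$ with error $t$. A majority vote gives $r$ if $\overline{st}>0$. The third layer applies the logical correction $X^r$. To prepare $\ket+$, we simply use the fresh cat.

The error on a block leaving a gadget is thus the product of one factory error and two rounds of noise. It does not depend on the errors that entered the gadget, and its mean is typically close to $\lambda^2m$.

\emph{Good gadgets.} Fix a small $\zeta>0$. Call a gadget \emph{good} if its factories deliver cats, all sign vectors used in its majority votes have positive mean, and its rotation angle is within $\zeta$ of $\theta$. At a classically controlled location, we require this for every operation that the location may perform.

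Each sign vector involved is a product of at most three factory errors and at most five rounds of noise. These factors are independent and permutation invariant. For two such vectors $s$ and $t$, the quantity $\overline{st}-\bar s\,\bar t$ has mean zero and variance at most $1/(K-1)$. So, as $\delta\to0$, the mean of a product of $i$ factory errors and $j$ rounds of noise differs from $m^i\lambda^j$ by an amount that tends to zero in probability. Also $m^i\lambda^j\ge m_0^3\lambda^5>0$. We can therefore fix $\delta$ so that each gadget is good with probability at least $1-\zeta$.

Whether a gadget is good depends only on its own factories and noise, and on the factories and noise that produced its input errors. It shares this randomness with at most four other gadgets. Any set $S$ of gadgets therefore contains at least $|S|/5$ that depend on disjoint randomness. The probability that no gadget in $S$ is good is at most $\zeta^{|S|/5}$.

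\emph{Logical faults.} Condition on all factory outputs and all noise. Each gadget then acts as an operation on its own logical qubits. For a good gadget, this is the intended operation, except that a rotation may have an angle $\theta'$ with $|\theta'-\theta|\le\zeta$.

To make this error stochastic, let the controller follow each rotation, with probability $4\zeta$, by a uniformly random logical Pauli operator in the third layer. Let $J_\theta$ be the Choi state of $R_\theta$. Since $\|J_{\theta'}-J_\theta\|_\infty\le\zeta$,
\[
(1-4\zeta)J_{\theta'}+\zeta I\;\ge\;(1-4\zeta)J_\theta .
\]
The left side is the Choi state of the channel that is performed. So this channel is a mixture that applies exactly $R_\theta$ with probability $1-4\zeta$, and some other channel otherwise. Altogether, the logical faults are local stochastic with rate $\zeta^{1/5}+4\zeta$.

\emph{Conclusion.} A controlled-$Z$ gate is a product of two CNOT gates and three rotations $R_{\pm\pi/4}$. A Hadamard gate is obtained from a controlled-$Z$ with a $\ket+$ ancilla, an $X$ measurement and a Pauli correction. Hence every location of the outer circuit is a circuit of bounded size in the operations above. For small $\zeta$, its fault rate is below $q_0$. The gadgets and their factories have sizes depending only on $g$ and $p$, so the width and depth grow by constant factors.

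Storage in a CSS code needs only CNOT gates, Pauli gates, and preparations and measurements in the $X$ and $Z$ bases. These gadgets use no rotations, so they form a stabilizer circuit. The encoder prepares the initial blocks and the factories that are under way at the start. An outer block length of $\operatorname{polylog}(D/\epsilon)$ gives $F\ge1-\epsilon$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For gates of size $g$ followed by dephasing, with unrestricted wiring and noiseless classical control, the threshold for stabilizer error correction is exactly $\frac{g-1}{2g-1}$. Below it, universal computation is possible with constant space overhead.

We have not determined the exact threshold for arbitrary gates. The proof of Theorem~\ref{thm:path} uses the fact that the allowed Bell labellings form an affine space, and this fails for general tensors. We conjecture that $p_g^*=p_g$. A counterexample would show that non-stabilizer gates correct Pauli noise strictly better than stabilizer gates do.

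Two other questions remain. One is how fast the optimal space overhead grows as $p$ approaches $p_g$. The other is the exact threshold for depolarizing noise, where our converse applies but our scheme does not.

\appendix

\section{Proof of Theorem~\ref{thm:path}}
\label{app:path}

Identify the Pauli operators $I,X,Y,Z$, up to phase, with $\mathbb F_2^2$. For a string $a$ of such labels, write $\sigma_a$ for the corresponding operator. Let $L_v$ be the linear space of labels of the stabilizers of $\phi_v$.

A \emph{labelling} $c$ assigns a label to each edge and each leg. Write $c|_v$ for its restriction to the edges and legs at $v$. Define the linear space
\[
\mc C=\{c:\ c|_v\in L_v\text{ for every }v,\ \text{and }c=0\text{ on the output legs}\}.
\]
Below, $\Pr_c$ and $\E_c$ refer to a uniformly random element of $\mc C$.

\emph{Step 1: if $z$ commutes with every $c\in\mc C$, then $(A^z)^\dagger A^z=A^\dagger A$.}
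Let $\ket\Omega=\ket{00}+\ket{11}$. As a vector on the legs, the network is $\ket A=\bra\Omega^{\otimes E}\bigotimes_v\ket{\phi_v}$. Tracing the output legs out of $\ket A\bra A$ gives the transpose of $A^\dagger A$.

Expand each $\ket{\phi_v}\bra{\phi_v}$ as a multiple of $\sum_{a\in L_v}\pm\sigma_a$. We have $\bra\Omega\sigma_a\otimes\sigma_b\ket\Omega=0$ unless $a=b$. The trace removes every term that is not the identity on the output legs. So the surviving terms are indexed by $\mc C$. Inserting $z$ multiplies the term of $c$ by $+1$ if $z$ commutes with $c$, and by $-1$ otherwise. This proves the claim.

\emph{Step 2: for every path $\gamma$,}
\begin{equation}
\Pr_{z\sim\gamma}(z\text{ commutes with every }c\in\mc C)\;\ge\;\Pr_c(c=0\text{ on }\gamma).
\label{eq:undetected}
\end{equation}
Let $\chi(z_e,c_e)=\pm1$ be the commutation sign on the edge $e$. By orthogonality of characters, the left side equals $\E_c\prod_{e\in\gamma}\E_{z_e}\chi(z_e,c_e)$. Each factor is nonnegative, because $z_e$ is the identity with probability at least $1/2$. The product is $1$ when $c=0$ on $\gamma$. This gives \eqref{eq:undetected}.

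\emph{Step 3: there is a labelling $y$ such that, for every $c\in\mc C$, the labelling $y+c$ equals $Y$ along some path from an input leg to an output leg.}
Take two copies of the network, so that each edge and leg carries two qubits. Use the Bell basis $(\sigma_a\otimes I)\ket\Omega/\sqrt2$ on each such pair, with phases chosen to make it real. The vector labelled $Y$ is antisymmetric under exchanging the copies, and the other three are symmetric.

Because this basis is real and orthonormal, the doubled edges can be contracted in it. Each Bell coefficient of $\ket A\otimes\ket A$ is therefore a sum, over labels of the edges, of products of Bell coefficients of the vectors $\phi_v\otimes\phi_v$.

The coefficient of the label $a$ in $\phi_v\otimes\phi_v$ is proportional to $\bra{\phi_v^*}\sigma_a\ket{\phi_v}$, where $\phi_v^*$ is the complex conjugate. The vector $\phi_v^*$ has the same stabilizers as $\phi_v$ up to signs. So it is proportional to $\sigma_{b_v}\phi_v$ for some label $b_v$, and the coefficient is nonzero exactly when $a\in b_v+L_v$. Since $\phi_v\otimes\phi_v$ is symmetric, every label in $b_v+L_v$ contains an even number of $Y$'s.

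As $\rank A\ge2$, the range of $A\otimes A$ contains a nonzero antisymmetric vector. So $\ket A\otimes\ket A$ has a nonzero Bell coefficient with an odd number of $Y$'s on the output legs. At least one term in the sum for this coefficient is nonzero. That term gives a labelling $y$ with $y|_v\in b_v+L_v$ for all $v$, and with an odd number of $Y$'s on the output legs.

Both properties also hold for $y+c$, for every $c\in\mc C$. Consider the subgraph of edges that $y+c$ labels $Y$. Every vertex meets an even number of $Y$'s, counting legs. Hence every component of this subgraph carries an even number of legs labelled $Y$. Some component carries an odd number of such output legs, and so it also carries an input leg. This component contains the required path.

\emph{Step 4.} The nonempty fibres of the linear map $c\mapsto c|_\gamma$ all have the same size. By Step 3 and a union bound,
\[
1\le\sum_\gamma\Pr_c(y+c=Y\text{ on every edge of }\gamma)\le\sum_\gamma\Pr_c(c=0\text{ on }\gamma).
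\]
By Steps 1 and 2, and since every $(A^z)^\dagger A^z$ is positive semidefinite,
\[
\E_{z\sim\gamma}(A^z)^\dagger A^z\ge\Pr_c(c=0\text{ on }\gamma)\,A^\dagger A .
\]
Summing over $\gamma$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:cat}}
\label{app:cat}

We first state a lemma. An \emph{$(h,n)$-graph} has $h$ levels of $n$ vertices each, with consecutive levels joined by $g$-regular bipartite multigraphs. Its \emph{Ising law} gives each assignment of signs $t_v=\pm1$ a probability proportional to $\prod_{uv\in E}(1+\lambda t_ut_v)$.

\begin{lemma}
\label{lem:graph}
Suppose $(2g-1)\lambda>1$. There are $h\ge2$ and $c_0>0$ such that, for arbitrarily large $n$, some connected $(h,n)$-graph satisfies
\[
\E\Big(\frac1n\sum_{v\text{ in level }h}t_v\Big)^2\ge c_0
\]
under its Ising law.
\end{lemma}

The lemma is proved in Appendix~\ref{app:graph}.

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
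Take a graph from Lemma~\ref{lem:graph}. Place a gate at each vertex and a wire on each edge. Each gate in level $1$ prepares $(\ket0^{\otimes g}+\ket1^{\otimes g})/\sqrt2$. Every later gate measures the parities $Z_iZ_{i+1}$ of its $g$ inputs, and the attempt is rejected unless all results are $+1$. Gates below level $h$ pass their $g$ qubits on. Gates in level $h$ map $\ket a^{\otimes g}$ to the single qubit $\ket a$. All of these are stabilizer gates.

\emph{The accepted state.} Write bits as signs, and let $\xi_e=-1$ if wire $e$ is flipped. The pattern $\xi$ has probability proportional to $\prod_e(1+\lambda\xi_e)$. In an accepted branch, all qubits at a vertex $v$ have a common value $t_v$. So, given $\xi$, the accepted vector is
\[
2^{-n/2}\sum_{t:\ t_ut_v=\xi_{uv}\text{ for all }uv\in E}\ket{(t_v)_{v\text{ in level }h}}.
\]
The graph is connected, so this sum is either empty or has exactly two terms, $t$ and $-t$. In the second case it is a cat, and its norm does not depend on $\xi$. Conditioned on acceptance, the output is therefore a cat whose error is the last level of a sample from the Ising law.

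Let $s$ be the error after the next round of noise, with its global sign chosen so that $\bar s\ge0$. By Jensen's inequality, $\E\,\bar s^2\ge\lambda^2c_0$. Put $m_1=\lambda\sqrt{c_0/2}$. Since $\bar s\le1$, we get $\Pr(\bar s\ge m_1)\ge m_1^2$.

\emph{Fixing the magnetization.} We may assume $\delta<1$. Let $\delta'=\delta m_1/8$. By the pigeonhole principle, there is $m'\in[m_1,1]$ with
\[
\Pr\big(|\bar s^2-m'^2|\le\delta'\big)\ge m_1^2\delta'.
\]
The controller orders the $n$ qubits uniformly at random. It measures $ZZ$ and $XX$ on each of the first $\lfloor n/3\rfloor$ pairs, and keeps the remaining $K\ge n/3$ qubits. The $XX$ results determine a $Z$ correction, applied in the next layer, which makes the kept qubits a cat again. The $ZZ$ result on the pair $(i,j)$ is $s_is_j$.

By Chebyshev's inequality for sampling without replacement, the following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $s$: the mean of the $ZZ$ results is $\bar s^2+o(1)$, and the mean of the kept signs is $\bar s+o(1)$.

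The controller accepts if the mean of the $ZZ$ results is within $2\delta'$ of $m'^2$. For large $n$, this test passes with probability at least $m_1^2\delta'/2$, a bound that does not depend on $n$. So the two estimates still hold with probability $1-o(1)$ conditioned on passing. In that event $|\bar s^2-m'^2|\le3\delta'$, and hence $|\bar s-m'|\le3\delta'/m_1<\delta/2$.

The kept qubits undergo two more rounds of noise. These multiply their mean by $\lambda^2$, up to an error that tends to zero in probability. Put $m=\lambda^2m'$ and $m_0=\lambda^2m_1$. Fix $n$ so large that $K\ge1/\delta$ and that an accepted attempt has mean error within $\delta$ of $m$ with probability at least $1-\delta/2$. The random ordering makes the law of the error permutation invariant.

\emph{Repetition.} For this $n$, an attempt passes all its tests with positive probability. Run enough attempts in parallel that one is accepted with probability at least $1-\delta/2$, and output the first accepted one. If there is none, prepare and output $\ket0^{\otimes K}$ in the last layer.
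\end{proof}

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

Under the Ising law, $\E\,t_ut_v$ is the probability that $u$ and $v$ are connected in the random-cluster model with cluster weight $2$ and edge parameter $2\lambda/(1+\lambda)$. That model dominates independent bond percolation with parameter $\lambda$ \cite[Theorems 1.16 and 3.21]{Grimmett}. Fix $\mu\le\lambda$ with $\frac1{2g-1}<\mu<\frac12$. It suffices to find connected $(h,n)$-graphs on which percolation with parameter $\mu$ satisfies
\begin{equation}
\sum_{u,v\text{ in level }h}\Pr(u\leftrightarrow v)\ge c_0n^2.
\label{eq:pairs}
\end{equation}

\emph{Weights.} Let
\[
\kappa=2g\mu\cos\frac\pi{h+1}-1-(2g-1)\mu^2 .
\]
As $h\to\infty$, this tends to $(1-\mu)\big((2g-1)\mu-1\big)>0$. Fix $h\ge2$ with $\kappa>0$, and put $\varphi(k)=\sin\frac{\pi k}{h+1}$. Then $\varphi(0)=\varphi(h+1)=0$ and
\[
\varphi(k-1)+\varphi(k+1)=2\cos\tfrac{\pi}{h+1}\,\varphi(k).
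\]
Give a half-edge pointing from level $k$ to an adjacent level $k'$ the weight $w=\varphi(k')-\mu\varphi(k)$. Since $\varphi(k)\le2\varphi(k')$, we have $0<w\le1$.

Let $w^+$ be the total weight of the half-edges at the vertex reached, excluding the one of arrival. That vertex has degree at most $2g$, so
\[
w^+\ge2g\cos\tfrac\pi{h+1}\,\varphi(k')-\varphi(k)-(2g-1)\mu\,\varphi(k').
\]
Consequently,
\begin{equation}
\mu w^+-w\ge\kappa\,\varphi(k')\ge2a,\qquad\text{where }a=\kappa\,\varphi(1)/2 .
\label{eq:drift}
\end{equation}

\emph{A large cluster.} Join consecutive levels by $g$ independent uniformly random perfect matchings. Explore the percolation cluster of a given vertex, starting with its half-edges \emph{active}. In each step, choose an active half-edge, reveal its partner and whether the edge is open, and deactivate both halves. If the edge is open and leads to a vertex not seen before, activate the other half-edges of that vertex. Let $W_j$ be the total active weight after $j$ steps.

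Put $\beta=a/(2g)$, which is less than $1$. Before each of the first $\lfloor\beta n\rfloor$ steps, at most $\beta n$ vertices have been seen. So the partner lies at a new vertex with probability at least $1-\beta$. If it does not, we lose at most one further active half-edge. By \eqref{eq:drift}, the expected increment of $W_j$ is at least
\[
(1-\beta)\mu w^+-w-\beta\ \ge\ 2a-2g\beta\ =\ a .
\]
The increments are at most $2g$ in absolute value.

For a constant $j_0$, the first $j_0$ steps all find open edges to new vertices with probability at least $(\mu(1-\beta))^{j_0}$. In that case $W_{j_0}\ge2aj_0$. Given this, Azuma's inequality bounds the probability that $j$ is the first later step with $W_j\le aj/2$ by $e^{-bj}$. Here $b>0$ depends only on $a$ and $g$. Choose $j_0$ with $\sum_{j>j_0}e^{-bj}\le1/2$.

With probability bounded below independently of $n$, we then reach $W_j>aj/2$ at $j=\lfloor\beta n\rfloor$. Each vertex of the cluster contributes at most $2g$ to $W_j$. So there is $c_1>0$ such that, for all large $n$, the cluster has at least $c_1n$ vertices with probability at least $c_1$. Averaging shows that some graph has $\sum_{u,v}\Pr(u\leftrightarrow v)\ge c_1^2n^2$, where the sum is over all pairs of vertices.

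\emph{The last level.} Map each vertex $v$ to the vertex $v'$ in level $h$ reached by following the first matching upward at every level. This map is $h$-to-one. By the Harris inequality, $\Pr(u'\leftrightarrow v')\ge\mu^{2h}\Pr(u\leftrightarrow v)$. This gives \eqref{eq:pairs} with $c_0=c_1^2\mu^{2h}/h^2$.

\emph{Connectedness.} By regularity, the components of the graph are $(h,n_i)$-graphs with $\sum_in_i=n$. Some component contributes at least $c_0nn_i\ge c_0n_i^2$ to the sum in \eqref{eq:pairs}. Its contribution is at most $n_i^2$, so $n_i\ge c_0n$. This component is the required graph. \qed

\section{Proof of Corollary~\ref{cor:pauli}}
\label{app:pauli}

A Pauli channel with error probabilities $p_X+p_Y+p_Z=p$ equals $\lambda\,\mathrm{id}+\sum_a2p_a\Delta_a$, where $\Delta_a$ is complete dephasing in the eigenbasis of $\sigma_a$. Closed wires are therefore still projected onto stabilizer states. Theorem~\ref{thm:path} covers this error distribution, so the proof of Proposition~\ref{prop:main}(ii) applies with $x$ also recording the bases.

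For the second claim, work in the picture of Sec.~\ref{sec:scheme}. A phase flip on a block acts as a logical $Z$. Phase flips inside a factory only change the relative sign of the two terms of its output. So all blocks keep the form $X^sV\ket\psi$.

Add to the definition of a good gadget that $\mc P$ acts nowhere in the gadget, in its factories, or in the factories and noise that produced its input errors. These contain a constant number of wires. For small $\alpha_0$, a gadget is still good with probability at least $1-2\zeta$, and the rest of the proof is unchanged. \qed

\section{Proof of Proposition~\ref{prop:general}}
\label{app:general}

We use \eqref{eq:count}--\eqref{eq:rank}, which hold for arbitrary gates. Fix the transcript $\tau$ and a wire $e$, and let $\omega'$ specify which of the other wires are open. The map $\Delta-\frac12\mathrm{id}$ is completely positive, so
\[
\frac{\Pr(\tau,\omega',e\text{ closed})}{1-\lambda}\ \ge\ \frac12\cdot\frac{\Pr(\tau,\omega',e\text{ open})}{\lambda}.
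\]
Hence $\Pr(e\text{ open}\mid\tau,\omega')\le\eta$. Given $\tau$, the open wires are therefore dominated by independent percolation with parameter $\eta$.

If there is no open crossing, no open component has both input and output legs, and $A_{\omega,x}$ has rank at most one. By \eqref{eq:count} and \eqref{eq:rank}, $F\le\frac12+B(\eta)$.

For the simulation we use the cluster method of \cite{Aharonov}. Sample the gate outcomes, the status of each wire and the results on closed wires in time order. The quantum state is always a product over the open clusters formed so far and the measured qubits. We store one state vector for each factor.

Given the final transcript, the graph has $O(ND)$ gates that touch qubits, and its degree is at most $2g$. Since $(2g-1)\eta<1$, each cluster is dominated by a subcritical branching process with bounded offspring, so its size has an exponential tail. With probability at least $1-\epsilon/2$, every final cluster has $O(\log(ND/\epsilon))$ gates. The same is then true of the earlier clusters, which are subsets of the final ones.

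The simulator aborts if this size is exceeded. Otherwise all its vectors have dimension $\operatorname{poly}(N,D,1/\epsilon)$, and polynomially many bits of precision keep the remaining error below $\epsilon/2$. \qed

\section{Proof of Proposition~\ref{prop:fixed}}
\label{app:fixed}

Postpone all Pauli corrections to the decoder, and let $z\in\mathbb F_2^E$ be the pattern of errors. Given $z$ and the outcomes, the reference and the output are in a stabilizer state. Its stabilizer group is fixed up to signs. If this state is unentangled, then $F\le1/2$. Otherwise, a Clifford unitary on the output turns it into a Bell pair and some qubits in basis states. The decoder may measure those qubits without loss.

Commuting the errors to the end of the circuit gives two linear maps: the syndrome $\sigma(z)$ and the logical error $L(z)\in\mathbb F_2^2$. The full record of outcomes reveals $\sigma(z)$ and nothing more about $z$. After a known Pauli correction, the Bell pair carries the error $L(z)$. So $F$ is at most the best probability of guessing $L(z)$ from $\sigma(z)$.

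Let $x$ be uniform on $\ker\sigma$, and let $y=x+z$. Then
\[
H(L(z)\mid\sigma(z))=H(L(x)\mid y).
\]
Let $y'$ reveal each bit of $x$ independently with probability $\lambda^2$ and erase it otherwise. This erasure channel is less noisy than the binary symmetric channel with flip probability $p$, and the relation is preserved under tensor products \cite{PW}. That is, $I(U;y)\le I(U;y')$ for every function $U$ of $x$. Hence $H(L(x)\mid y)\ge H(L(x)\mid y')$.

By linearity, $H(L(x)\mid y')$ is the conditional entropy of the logical error in the same circuit under a different noise. In this noise, each wire is open with probability $\lambda^2$ and completely dephased otherwise, and the decoder is told which wires are open.

By \eqref{eq:count}, there is no open crossing with probability at least $1-B(\lambda^2)$. In that case the final state is separable. No value of the logical error then has conditional probability above $1/2$, so its conditional entropy is at least one bit. Therefore
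\[
H(L(z)\mid\sigma(z))\ge1-B(\lambda^2)\ge0.97 .
\]
If $F>0.82$, Fano's inequality would bound this entropy by $h_2(0.18)+0.18\log_23<0.97$. This is a contradiction. \qed

\end{document}
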